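# Peak Modes and the Sample Complexity of Inferring Input-Output Properties of Slightly Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noise-free samples are needed to determine the $\mathcal L^2$-gain, passivity indices and conic relations of a nonlinear discrete time system of arbitrary order. The system has fading memory and differs from a stable linear time-invariant (LTI) system by a bounded term of size $\delta$ in $C^k$, $k\ge2$. Let $\nu$ be the number of modes at which the LTI system attains its worst case; a single resonance peak gives $\nu=2$. For finite $\nu$ and small $\delta$, we present a randomized sampling strategy that either encloses the property in an interval of length $\varepsilon$ or certifies that it exceeds its linear value by at most $\delta^{5/4}+\varepsilon$. It uses $\varepsilon^{-\nu/k-o(1)}$ samples in expectation. For the gain and nondegenerate peaks, we show that the exponent $\nu/k$ is optimal. In contrast, identifying the system requires more than polynomially many samples, and so can determining the gain if the margin $\delta^{5/4}$ is dropped. We bound the number of samples, not the computation.

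## I. Introduction

A single number, such as a gain or a passivity index, is often enough to guarantee stability of a feedback loop [2]. This suggests measuring that number directly and skipping the identification of a model. For LTI systems, Wahlberg et al. [3] did so for the $\mathcal L^2$-gain by iterative experiments. Koch, Montenbruck and Allgöwer [1] developed the idea into gradient-based sampling strategies for the gain, the shortage of passivity and conic relations. They name two directions for further work: an extension to slightly nonlinear systems, and a comparison with system identification. Treating a nonlinearity as a bounded disturbance, as suggested in [1], leaves an error that further experiments do not remove.

Existing results with guarantees for nonlinear systems take another route. They enclose the input-output map with Lipschitz bounds [4], [5], or the state equation with polynomial bounds [6]; see the survey [7]. The enclosure is built on the whole input or state space, so its cost grows with the dimension of that space. Known lower bounds are discouraging as well. For Lipschitz operators, Sharf [8] showed that estimating the gain needs roughly as many samples as approximating the operator. For scalar FIR filters with noise, Tu et al. [9] showed that at most a logarithmic factor can be saved over identification.

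We show that the situation is different for smooth systems near an LTI system. The relevant dimension is neither the order of the system nor the length of its memory. It is the number $\nu$ of *peak modes* of the linear part. For noise-free experiments, finite $\nu$ and a sufficiently small $C^k$ perturbation, our results are as follows.

- Above a margin $\delta^{5/4}$ over its linear value, the property can be determined to accuracy $\varepsilon$ from $\varepsilon^{-\nu/k-o(1)}$ samples (Theorem 1). The result includes a guaranteed upper bound, which is what feedback theorems require.
- For the gain and nondegenerate peaks, every strategy needs at least $c\,\varepsilon^{-\nu/k}$ samples (Theorem 2).
- Identification of the same class of systems has no polynomial sample bound. Neither has gain estimation in general, if the margin or the finiteness of $\nu$ is dropped (Theorem 3).

To our knowledge, no polynomial bound with an exponent independent of the order was previously available for an open class of nonlinear systems. The strategy has the following form.

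*Sampling strategy for slightly nonlinear systems*

1. Compute an input that may violate the candidate bound, given the data so far.
2. Draw a time instant of this input, with probability proportional to the uncertainty of the data at that instant.
3. Perform short experiments around the corresponding piece of the input, and repeat.

The analysis rests on one geometric fact: the pieces of nearly worst-case inputs lie close to a Lipschitz graph over $\mathbb R^\nu$. We prove this by exchanging the tails of two inputs. The exchange is the idea behind Mather's graph theorem for finite-dimensional Lagrangians [10], and our weighted frequency condition resembles those used for inertial manifolds [11]. We also use storage functions [12] and ideas from global optimization: optimistic envelopes [13], counting near-optimal points [14], and hiding bumps [15]. The new ingredients are a quantitative graph theorem for systems with infinite memory, with rank $\nu$, and a sampling rule that exploits the graph without knowing it.

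### A. Outline

Sec. II introduces the setting, the strategy and its analysis. Sec. III contains the lower bounds. Sec. IV replaces the smallness of the nonlinearity by an explicit frequency condition. Sec. V gives examples, and Sec. VI concludes.

## II. System Analysis for Slightly Nonlinear Systems

### A. Systems and Properties

Signals are defined on $\mathbb Z$, inputs take values in $\mathbb R^m$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $\ell^2$. Fix $\beta\in(0,1)$. The *history* $u_t=(u(t),u(t-1),\dots)$ belongs to the Hilbert space $X$ with norm
$$|x|^2=\sum_{j\ge0}\beta^{2j}|x(j)|^2 .$$
A system $H$ with fading memory [16] is given by a map $f$ on $X$ through $y(t)=f(u_t)$.

Let $G$ be a proper real rational transfer matrix with all poles in $|z|<\beta$. Then $(Gu)(t)=gu_t$ for a bounded linear map $g$ on $X$. For an integer $k\ge2$, the class $\mathcal H=\mathcal H(G,k,\delta)$ consists of all systems with
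$$f=g+\Delta,\qquad \Delta\in C^k(X),\qquad \Delta(0)=0,\qquad \sup_{x\in X}\|D^j\Delta(x)\|\le\delta\quad(0\le j\le k).$$
No state-space representation of $\Delta$ is assumed.

An *experiment* applies a finite input sequence to the system at rest and records the output without noise. The *cost* of a strategy is the total number of time steps in all its experiments.

Let $n$ and $d\ge 0$ be quadratic forms in the input and output. The property of interest is
$$\rho^\star(H)=\sup_{u\neq0}\frac{\sum_t n(u(t),y(t))}{\sum_t d(u(t),y(t))},\tag{1}$$
where $u$ is finitely supported and the sums extend over all times. This covers the following cases.

| $\rho^\star$ | $n$ | $d$ |
|---|---|---|
| squared $\mathcal L^2$-gain | $\lvert y\rvert^2$ | $\lvert u\rvert^2$ |
| squared radius of the cone with given center $c$ | $\lvert y-cu\rvert^2$ | $\lvert u\rvert^2$ |
| shortage of passivity | $-u^\top y$ | $\lvert y\rvert^2$ |
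| negative input-feedforward passivity index | $-u^\top y$ | $\lvert u\rvert^2$ |

We write $E_\rho(u)=\sum_t(\rho d-n)(u(t),y(t))$, so that $\rho^\star\le\rho$ if and only if $E_\rho\ge0$. Let $\rho_0=\rho^\star(G)$. Identifying forms with symmetric matrices, define
$$\Pi(\omega)=\begin{pmatrix}I\\G(e^{i\omega})\end{pmatrix}^{*}(\rho_0d-n)\begin{pmatrix}I\\G(e^{i\omega})\end{pmatrix}\succeq0 .$$

**Assumption 1.** We have $\sum_td(u(t),(Gu)(t))\ge c\|u\|^2$ for some $c>0$, and $\det\Pi$ does not vanish identically.

The first condition is automatic if $d=|u|^2$. The zeros of $\det \Pi$ in $\mathbb R/2\pi\mathbb Z$ are the *peak frequencies*. The *number of peak modes* $\nu$ is half the sum of their orders. For a scalar system with one peak of nonzero curvature, $\nu=2$ if the peak lies at $\pm\omega_0$ with $0<\omega_0<\pi$, and $\nu=1$ if it lies at $0$ or $\pi$.

By spectral factorization [17], $\Pi=W^*W$ on the unit circle for a square real rational $W$ without poles there. Thus $\det W$ has exactly $\nu$ zeros on the circle, counted with multiplicity. With $q(x)=(\rho_0d-n)(x(0),gx)$, Parseval's identity gives
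$$\sum_tq(u_t)=\|Wu\|^2 .\tag{2}$$

The letters $c,C$ denote positive constants that depend on $G,n,d,\beta,k$. From Sec. II-C on they may also depend on $\delta$, unless stated otherwise. They never depend on $\varepsilon$ or on the particular $H\in\mathcal H$.

For $|\rho-\rho_0|\le1$ and $\delta\le1$, let
$$b(x)=(\rho d-n)(x(0),f(x))-(\rho d-n)(x(0),gx).$$
Since $|\Delta(x)|\le\delta\min\{1,|x|\}$, the product rule gives
$$|b(x)|\le C\delta\min\{|x|,|x|^2\},\qquad|Db(x)|\le C\delta|x|,\qquad\|D^2b(x)\|\le C\delta(1+|x|).\tag{3}$$
For small $\delta$, the denominator in (1) is therefore comparable to $\|u\|^2$, and $\rho^\star(H)\le\rho_0+C_0\delta$ for some $C_0\ge1$.

Our target is
$$\bar\rho(H)=\max\{\rho^\star(H),\rho_f\},\qquad\rho_f=\rho_0+\delta^{5/4}.\tag{4}$$
The margin $\delta^{5/4}$ is of smaller order than the effect $\delta$ that the nonlinearity can have. Theorem 3 shows that it cannot be removed altogether.

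### B. Inputs of Bounded Amplitude

Call a finitely supported input *admissible* if $|u(t)|\le R$ for all $t$. Let $\rho_R^\star$ be the supremum in (1) over admissible inputs.

**Lemma 1.** *For small $\delta$ and $R=C\delta^{-7/8}$, every $H\in\mathcal H$ satisfies $\bar\rho=\max\{\rho_R^\star,\rho_f\}$.*

*Proof.* Put $\tau=\delta^{5/4}$ and let $\rho_f<\rho<\rho^\star$. We must find an admissible input with $E_\rho<0$. Write
$$E_\rho(u)=\|\Gamma u\|^2+\sum_tb(u_t),\qquad \|\Gamma u\|^2=\|Wu\|^2+(\rho-\rho_0)\sum_td(u,Gu)\ge c_1\tau\|u\|^2 .$$
Here $\Gamma$ is a convolution whose coefficients $\Gamma_j$ decay exponentially, uniformly in $\rho$.

Choose a finite interval that supports an input with $E_\rho<0$. By (3), $E_\rho$ is coercive on the inputs supported there, so it has a minimizer $u$ among them.

For an integer $N$, let $B^2$ be the largest energy of $u$ on $N$ consecutive times. Choose $\chi:\mathbb Z\to[0,1]$ with slope at most $1/N$ that equals one on a maximizing window and vanishes outside an interval $J$ of $3N$ times. The commutator $e=\Gamma(\chi u)-\chi\Gamma u$ is
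$$e(t)=\sum_j\Gamma_j\,\big(\chi(t-j)-\chi(t)\big)\,u(t-j).$$
For each $j$, the middle factor is at most $|j|/N$ in modulus and is nonzero at no more than $6N$ times. By Cauchy–Schwarz, $\|e\|\le CB/N$ and $\sum_t|e(t)||(\Gamma u)(t)|\le CB^2/N$. With $\tilde u=(1-\chi)u$, it follows that
$$\|\Gamma u\|^2-\|\Gamma\tilde u\|^2=\|\Gamma(\chi u)\|^2+2\langle\chi\Gamma u+e,(1-\chi)\Gamma u-e\rangle\ge c_1\tau B^2-CB^2/N .$$
Choose $N=\lceil C'/\tau\rceil$ so that the right-hand side is at least $c_1\tau B^2/2$.

Next we compare $b(u_t)$ with $b(\tilde u_t)$. They coincide before $J$. On $J$ and the following $N$ times, the first bound in (3) limits the total difference to $C\delta\sqrt N B$. Afterwards, the second bound limits it to $C\delta\beta^NB^2$, which is at most $c_1\tau B^2/4$ for small $\delta$.

Since $E_\rho(u)\le E_\rho(\tilde u)$, we obtain $c_1\tau B^2/4\le C\delta\sqrt NB$. Hence $|u(t)|\le B\le C\delta\tau^{-3/2}=C\delta^{-7/8}$. ∎

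### C. The Sampling Strategy

Let $\varepsilon>0$ be small, and let $\Lambda=\lceil C\log(1/\varepsilon)\rceil$ with a sufficiently large constant. Let $P$ set all entries $x(j)$ with $j>\Lambda$ to zero. For $x\in PX$, the value $f(x)$ is the last output of an experiment of length $\Lambda+1$.

Since $f$ is Lipschitz and $\sum_t|u_t-Pu_t|^2\le C\beta^{2\Lambda}\|u\|^2$, we have
$$\Big|E_\rho(u)-\sum_t(\rho d-n)(u(t),f(Pu_t))\Big|\le\tfrac12\varepsilon\|u\|^2\tag{5}$$
for all finitely supported $u$ and all $\rho\in[\rho_f,\rho_0+C_0\delta]$.

A *probe* at $p\in PX$ evaluates $f$ at the points $p+s\sum_i\iota_ie_i$. Here $(e_i)$ is an orthonormal basis of $PX$, $s>0$ is a step size, and $\iota$ runs over the multi-indices of degree at most $k-1$. A probe costs at most $C\Lambda^k$.

Let $f_p$ be the polynomial of degree at most $k-1$ that interpolates these values. Its constant term at $p$ is exact. As $s\to0$, its other coefficients differ from the Taylor coefficients of $f$ by $O(s)$, uniformly over $\mathcal H$. For a sufficiently small $s$ we therefore have
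$$|f(x)-f_p(x)|\le C|x-p|^k+\varepsilon^2|x-p|\qquad\text{for } x\in PX,\ |x-p|\le R/\sqrt{1-\beta^2}.\tag{6}$$

Let $Z\ni0$ be the set of points probed so far. Put $\hat f(x)=f_p(x)$, where $p$ is a point of $Z$ nearest to $x$, and define
$$\hat E_\rho(u)=\sum_t(\rho d-n)(u(t),\hat f(Pu_t)),\qquad U_t(u)=|Pu_t|\operatorname{dist}(Pu_t,Z)^k,\qquad U=\sum_tU_t .$$
Since $\operatorname{dist}(x,Z)\le|x|$, the bounds (5) and (6) give a constant $C_1$ such that
$$|E_\rho(u)-\hat E_\rho(u)|\le C_1U(u)+\varepsilon\|u\|^2=:\operatorname{Err}(u)\tag{7}$$
for all admissible $u$.

**Strategy.** Probe at $0$ and set $\rho=\rho_0+C_0\delta$.

1. If $\rho-\varepsilon<\rho_f$, stop. Otherwise, if $\hat E_{\rho-\varepsilon}(u)\ge\operatorname{Err}(u)$ for all admissible $u$, replace $\rho$ by $\rho-\varepsilon$ and repeat this step.
2. Choose an admissible $u$ with $\hat E_{\rho-\varepsilon}(u)<\operatorname{Err}(u)$. If $U(u)\le\varepsilon\|u\|^2$, stop.
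3. Draw a time $t$ with probability $U_t(u)/U(u)$, probe at $Pu_t$, and return to step 1.

The output is the final value of $\rho$. Steps 1 and 2 only involve stored data. They require global optimization over a known model, and we make no claim about its computational cost. The strategy uses $G$ only through $\rho_0$ and the constants above; it does not use the peak frequencies.

**Proposition 1.** *At all times $\bar\rho\le\rho$. When the strategy stops, $\bar\rho\ge\rho-C\varepsilon$. Whenever step 3 is executed,*
$$E_{\bar\rho}(u)+3\varepsilon\|u\|^2\le C_2U(u).\tag{8}$$

*Proof.* If $\rho$ is lowered in step 1, then $E_{\rho-\varepsilon}\ge0$ on admissible inputs by (7). Lemma 1 then gives $\bar\rho\le\rho-\varepsilon$. A stop in step 1 implies $\rho<\bar\rho+\varepsilon$.

The input in step 2 satisfies $E_{\rho-\varepsilon}(u)<2\operatorname{Err}(u)$. If $U(u)\le\varepsilon\|u\|^2$, its quotient in (1) is therefore at least $\rho-C\varepsilon$. Otherwise $\varepsilon\|u\|^2<U(u)$, and (8) follows from $E_{\bar\rho}\le E_\rho\le E_{\rho-\varepsilon}+C\varepsilon\|u\|^2$. ∎

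### D. Geometry of Nearly Worst-Case Inputs

Inequality (8) says that the chosen input falls short of the worst case by no more than a multiple of its uncertainty. We now show that such inputs have few essentially different pieces.

Fix $\lambda>0$ with $\beta e^\lambda<1$, so small that $W$ has no poles in the annulus $e^{-\lambda}\le|z|\le e^\lambda$ and $\det W$ has no zeros there off the unit circle. Define
$$M_\pm=\max_{|z|=e^{\pm\lambda}}\|W(z)^{-1}\|,\qquad\|h\|_\pm=\|e^{\mp\lambda t}h\|,\qquad w(t)=\frac1{2\cosh\lambda t}.$$

**Lemma 2.** *There is a linear map $\pi$ from finitely supported signals to $\mathbb R^\nu$ with the following property. For each such signal $h$, put $\alpha=\|wWh\|$. Then $\alpha+|\pi(h)|\le C\|wh\|$, and there is a splitting $h=\phi+\psi$ with*
$$\|\phi\|_+\le M_+\alpha+C|\pi(h)|,\qquad\|\psi\|_-\le M_-\alpha+C|\pi(h)|,$$
$$\langle W\phi,W\psi\rangle\ge\alpha^2-C\alpha|\pi(h)|-C|\pi(h)|^2 .$$
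*The constants depend only on $W$ and $\lambda$.*

*Proof.* Let $K_\pm$ be the convolution with the Laurent coefficients of $W^{-1}$ on $|z|=e^{\pm\lambda}$. In the norm $\|\cdot\|_\pm$, the operator $W$ is bounded and has the inverse $K_\pm$, whose norm is $M_\pm$.

Put $v=Wh$ and $\theta(t)=e^{\lambda t}w(t)$, so that $1-\theta(t)=e^{-\lambda t}w(t)$. Then
$$\|\theta v\|_+=\|(1-\theta)v\|_-=\alpha,\qquad\langle\theta v,(1-\theta)v\rangle=\alpha^2 .$$
Moreover, $w(t)/w(t')\le e^{\lambda|t-t'|}$ implies $\alpha\le C\|wh\|$. Since $h=K_+v$, the remainder
$$p=h-K_+(\theta v)-K_-((1-\theta)v)\tag{9}$$
equals $(K_+-K_-)((1-\theta)v)$.

The $j$th coefficient of $K_+-K_-$ is the sum of the residues of $z^{j-1}W(z)^{-1}$ in the annulus. The polar part of $W^{-1}$ in the annulus has McMillan degree $\nu$, because $W$ is analytic there and $\det W$ has $\nu$ zeros [18]. Thus the coefficient equals $L_0A_0^{j-1}B_0$, where $A_0\in\mathbb R^{\nu\times\nu}$ has its eigenvalues in the open annulus.

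It follows that $p$ lies in the space of signals $t\mapsto L_0A_0^t\zeta$, which has dimension at most $\nu$. Let $\pi(h)$ be the coordinate vector of $p$ in a fixed basis. The values at $|t|\le\nu$ determine an element of this space, so (9) gives $|\pi(h)|\le C\|wh\|$. The location of the eigenvalues gives
$$\|p1_{t\ge0}\|_++\|p1_{t<0}\|_-\le C|\pi(h)| .$$

Set $\phi=K_+(\theta v)+p1_{t\ge0}$ and $\psi=K_-((1-\theta)v)+p1_{t<0}$. The two norm bounds follow. For the last inequality, expand
$$\langle W\phi,W\psi\rangle=\big\langle\theta v+W(p1_{t\ge0}),\,(1-\theta)v+W(p1_{t<0})\big\rangle$$
and use $|\langle h_1,h_2\rangle|\le\|h_1\|_+\|h_2\|_-$. ∎

If $h$ is the difference of two admissible inputs, Lemma 2 yields
$$|\phi(t)|\le CRe^{\lambda t},\qquad|\psi(t)|\le CRe^{-\lambda t}.\tag{10}$$
Since $\phi+\psi=h$, both signals are absolutely summable and bounded by $CR$. Choose $C_W$ such that the sum of an admissible input and two signals obeying this bound has all its histories in the ball $|x|\le C_WR$. The constant $C_W$ does not depend on $\delta$.

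Let $\ell(x)=(\bar\rho d-n)(x(0),f(x))$. We need the condition
$$\kappa:=\sup_{|x|\le C_WR}\|D^2(\ell-q)(x)\|<\frac{2(1-\beta^2e^{2\lambda})}{M_+M_-}.\tag{11}$$
By (3) and $0\le\bar\rho-\rho_0\le C_0\delta$, we have $\kappa\le C\delta(1+R)\le C\delta^{1/8}$, with constants independent of $\delta$. For small $\delta$, condition (11) therefore holds with a uniform margin on $\mathcal H$.

We next distribute the total loss of an input over time. By (5) and $E_{\bar\rho}\ge0$, the sum $\sum_t(\ell(Pu_t)+\varepsilon|u(t)|^2)$ is nonnegative for all finitely supported $u$. Write $\xi_t=(u(t-\Lambda),\dots,u(t-1))$ and define
$$V(\xi)=\inf\Big\{\sum_{t\ge0}\big(\ell(Pu_t)+\varepsilon|u(t)|^2\big):\ u\text{ finitely supported},\ \xi_0=\xi\Big\}.$$
No amplitude bound is imposed here. Taking $u(t)=0$ for $t<-\Lambda$ shows that $V$ is finite and that $V(0)=0$.

By dynamic programming, the *dissipation rate* satisfies
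$$\sigma_t(u):=\ell(Pu_t)+2\varepsilon|u(t)|^2+V(\xi_{t+1})-V(\xi_t)\ \ge\ \varepsilon|u(t)|^2 .\tag{12}$$
It depends only on $Pu_t$. Summing over $t$ and using (5) gives
$$F(u):=\sum_t\sigma_t(u)=\sum_t\ell(Pu_t)+2\varepsilon\|u\|^2\le E_{\bar\rho}(u)+3\varepsilon\|u\|^2 .\tag{13}$$
Let $\mathcal D_t(u)=\sum_{|j|\le2\Lambda}\sigma_{t+j}(u)$ be the dissipation near time $t$.

**Lemma 3.** *Under (11), any two admissible inputs $u,u'$ satisfy*
$$\sum_{t\le0}e^{2\lambda t}|u(t)-u'(t)|^2\le C\big(|\pi(u)-\pi(u')|^2+\mathcal D_0(u)+\mathcal D_0(u')+\varepsilon^4\big).$$

*Proof.* Split $h=u-u'$ as $\phi+\psi$ by Lemma 2, and abbreviate $\pi=\pi(h)$. Let $\tilde\phi$ equal $0$ for $t<-\Lambda$, $\phi$ for $|t|\le\Lambda$, and $h$ for $t>\Lambda$. Put $\tilde\psi=h-\tilde\phi$. By (10),
$$\|\tilde\phi-\phi\|_{\ell^1}=\|\tilde\psi-\psi\|_{\ell^1}\le Ce^{-\lambda\Lambda}\le\varepsilon^4 .\tag{14}$$

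The input $u'+\tilde\phi$ starts as $u'$ and ends as $u$, while $u'+\tilde\psi$ does the opposite. In
$$F(u)+F(u')-F(u'+\tilde\phi)-F(u'+\tilde\psi),\tag{15}$$
the dissipation rates therefore cancel for $t<-\Lambda$ and for $t>2\Lambda$. All rates are nonnegative, so (15) is at most $\mathcal D_0(u)+\mathcal D_0(u')$.

On the other hand, (2) and (13) give $F(u)=\|Wu\|^2+\sum_tr(u_t)$ with
$$r(x)=(\ell-q)(Px)+q(Px)-q(x)+2\varepsilon|x(0)|^2 .$$
The form $q$ has finite rank, so $q\circ P-q\to0$ in norm as $\Lambda\to\infty$. For small $\varepsilon$, we thus have $\|D^2r\|\le\kappa'$ on $|x|\le C_WR$, where $\kappa'$ still satisfies the inequality in (11).

The expression (15) is a mixed second difference. It is therefore at least
$$2\langle W\tilde\phi,W\tilde\psi\rangle-\kappa'\sum_t|\tilde\phi_t||\tilde\psi_t| .$$
All signals involved are bounded, so by (14) removing the tildes changes this quantity by at most $C\varepsilon^4$. Cauchy–Schwarz with the weights $e^{\mp\lambda t}$ gives
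$$\sum_t|\phi_t||\psi_t|\le\frac{\|\phi\|_+\|\psi\|_-}{1-\beta^2e^{2\lambda}} .$$
Inserting the bounds of Lemma 2, we arrive at
$$\Big(2-\frac{\kappa'M_+M_-}{1-\beta^2e^{2\lambda}}\Big)\alpha^2\le C\alpha|\pi|+C|\pi|^2+\mathcal D_0(u)+\mathcal D_0(u')+C\varepsilon^4 .$$
The coefficient on the left is positive, so $\alpha^2\le C(|\pi|^2+\mathcal D_0(u)+\mathcal D_0(u')+\varepsilon^4)$. Finally,
$$\|h1_{t\le0}\|_-\le\|\phi\|_++\|\psi\|_-\le C(\alpha+|\pi|),$$
which proves the claim. ∎

Thus $\nu$ numbers determine a history, up to an error governed by the dissipation nearby. Lemma 3 bounds this error in a norm stronger than that of $X$, which matters in the next proof.

### E. Sample Complexity

**Theorem 1.** *Let Assumption 1 hold. There is $\delta_0>0$ such that the following holds for $0<\delta\le\delta_0$, all $H\in\mathcal H(G,k,\delta)$ and all sufficiently small $\varepsilon$. The strategy stops almost surely, its output satisfies*
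$$\rho-C\varepsilon\le\bar\rho(H)\le\rho,$$
*and its expected cost is at most*
$$\varepsilon^{-\nu/k}\exp\big(C(\log\log(1/\varepsilon))^2\big).$$

*Proof.* The enclosure is Proposition 1. Call each execution of step 3 a *round*. By (8) and (13), the input $u$ of a round satisfies $\sum_t\mathcal D_t(u)\le5\Lambda C_2U(u)$. The time $t$ is drawn with probability $U_t/U$, so the conditional expectation of $\mathcal D_t/U_t$ is at most $5\Lambda C_2$. Call the round *good* if
$$\mathcal D_t(u)\le10\,C_2\Lambda\,U_t(u).$$
By Markov's inequality, each round is good with conditional probability at least $1/2$. It suffices to bound the number of good rounds deterministically.

*One good round.* Shift its input so that the drawn time is $0$. Put $x=Pu_0$, and let $\eta=\operatorname{dist}(x,Z)$ be the distance before the probe. Then $0<\eta\le|x|\le C$. By (12),
$$\varepsilon|x|^2\le\mathcal D_0(u)\le C\Lambda|x|\eta^k ,$$
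and hence $\eta\le|x|\le C\Lambda\eta^k/\varepsilon$. For small $\varepsilon$ this implies
$$\varepsilon^2\le\eta\le C,\qquad\mathcal D_0(u)\le C\Lambda\eta^2,\qquad\mathcal D_0(u)/\varepsilon\le(C\Lambda\eta^k/\varepsilon)^2 .\tag{16}$$

By (12) and the amplitude bound, we have both $\|wu\|^2\le\mathcal D_0(u)/\varepsilon+C\varepsilon^4$ and $\|wu\|\le C$. Lemma 2 and (16) give
$$\frac{|\pi(u)|}{\eta}\le C\Big(1+\min\Big\{\frac{\Lambda\eta^{k-1}}{\varepsilon},\frac1\eta\Big\}\Big)\le C(\Lambda/\varepsilon)^{1/k}.\tag{17}$$
In the last step, the minimum was bounded by the geometric mean with weights $1/k$ and $(k-1)/k$.

*Counting good rounds.* Sort the good rounds into dyadic classes $\eta_0/2<\eta\le\eta_0$. By (16), there are at most $C\Lambda$ classes. The points probed within one class are more than $\eta_0/2$ apart in $X$.

Subdivide each class according to $\pi(u)$ into cells of diameter $\eta_0$. By (17), at most $C(\Lambda/\varepsilon)^{\nu/k}$ cells are needed. By Lemma 3 and (16), two points $x,x'$ probed within one cell satisfy
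$$\sum_{j\ge0}e^{-2\lambda j}|x(j)-x'(j)|^2\le C\Lambda\eta_0^2 .$$
Since $\beta e^\lambda<1$, the entries with $j\ge J=\lceil C\log\Lambda\rceil$ contribute at most $\eta_0/4$ to $|x-x'|$. The first $J$ entries of these points therefore form an $\eta_0/4$-separated subset of a ball of radius $C\sqrt\Lambda\,\eta_0$ in dimension $mJ$. Comparing volumes, a cell contains at most
$$(C\sqrt\Lambda)^{mJ}\le\exp(C\log^2\Lambda)$$
points.

There are thus at most $C\Lambda(\Lambda/\varepsilon)^{\nu/k}\exp(C\log^2\Lambda)$ good rounds. The expected number of all rounds is at most twice this number, and each round costs at most $C\Lambda^k$. ∎

Running the strategy with $\varepsilon/C$ gives an interval of length $\varepsilon$. Randomization affects only the cost: the bound $\rho^\star\le\rho$ is valid at every stage of every run.

## III. Lower Bounds

In this section $n=|y|^2$ and $d=|u|^2$, so $\rho^\star$ is the squared gain. We assume $\rho_0>0$. Strategies may be adaptive and randomized, and they may know $G$, $k$ and $\delta$.

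**Lemma 4.** *Let $H_0,\dots,H_M$ be systems for which the maps $f_i-f_0$, $1\le i\le M$, have pairwise disjoint supports. Suppose that no answer is correct for both $H_0$ and some $H_i$, $i\ge1$. Then a strategy that is correct with probability at least $2/3$ on each of these systems has expected cost at least $M/3$ on $H_0$.*

*Proof.* With the same random choices, the runs on $H_0$ and $H_i$ coincide until a history enters the support of $f_i-f_0$. The run on $H_0$ must therefore enter this support with probability at least $1/3$. Each time step enters at most one support. ∎

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For a $T$-periodic signal $s$ and $\eta>0$, let
$$B_s(x)=\sum_{t=1}^T\chi\big(|x-s_t|^2/\eta^2\big).$$
Then $B_s\ge1$ on the histories of $s$, and $\|D^jB_s\|\le CT\eta^{-j}$ for $j\le k$.

The supports of $B_s$ and $B_{s'}$ meet only if $s'$ is within $C_T\eta$ of one of the $T$ shifts of $s$. A greedy choice therefore gives the following packing bound:

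> (P) A ball of radius $\varrho\ge\eta$ in a $j$-dimensional space of $T$-periodic signals contains at least $c_T(\varrho/\eta)^j$ signals whose functions $B_s$ have disjoint supports.

We call the peaks *nondegenerate* if the set $\Omega$ of peak frequencies is finite and $\Pi(\omega)\succeq c\operatorname{dist}(\omega,\Omega)^2I$. In that case, each eigenvalue of $\Pi$ that vanishes does so to order exactly two, so $\nu=\sum_{\omega\in\Omega}\dim\ker\Pi(\omega)$.

**Theorem 2.** *Let the peaks of $G$ be nondegenerate, and let $\delta>0$ be small. Suppose that a strategy determines $\bar\rho(H)$ to within $\varepsilon$, with probability at least $2/3$, for every $H\in\mathcal H$. For small $\varepsilon$, its expected cost on some $H\in\mathcal H$ is at least $c\,\varepsilon^{-\nu/k}$.*

*Proof.* We first move the peaks to rational frequencies. For each $\omega_j\in\Omega$, choose a nearby $\omega_j'\in\pi\mathbb Q$, keeping $0$ and $\pi$ fixed and preserving the symmetry $\omega\mapsto-\omega$. By Hermite interpolation, there is a real FIR filter $G_1$ of fixed length such that $\tilde G=G+G_1$ has the same value and frequency derivative at $\omega_j'$ as $G$ has at $\omega_j$. Its coefficients tend to zero as $\omega_j'\to\omega_j$.

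Let $\tilde\Pi=\rho_0I-\tilde G^*\tilde G$. Then $\tilde\Pi(\omega_j'+\vartheta)-\Pi(\omega_j+\vartheta)=o(1)\vartheta^2$, uniformly in $\vartheta$. By nondegeneracy, $\tilde\Pi\succeq0$ once the displacements are small enough. Thus $\rho^\star(\tilde G)=\rho_0$. For some $T$, this value is attained, as a quotient of averages, on a $\nu$-dimensional space $\mathcal S$ of $T$-periodic signals.

Let $g_1$ represent $G_1$ on $X$, and put $R_1=\max\{1,R/\sqrt{1-\beta^2}\}$. Define
$$f_0(x)=\big(1+c_2\delta\,\chi(|x|^2)\big)\big(gx+\chi(|x|^2/R_1^2)\,g_1x\big).$$
Choose $c_2$ small, independently of $\delta$, and then choose $G_1$ small. This gives $H_0\in\mathcal H(G,k,\delta/2)$.

Put $\rho_1=(1+c_2\delta)^2\rho_0$, which exceeds $\rho_f$ for small $\delta$. On admissible inputs, $|(H_0u)(t)|\le(1+c_2\delta)|(\tilde Gu)(t)|$. Lemma 1 therefore gives $\bar\rho(H_0)\le\rho_1$.

For a nonzero $s\in\mathcal S$ whose histories have norm at most one, let
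$$f_s=(1+K\varepsilon B_s)f_0,\qquad K=2/\rho_0,\qquad\eta=C\varepsilon^{1/k}.$$
For large $C$ and small $\varepsilon$, all derivatives of $f_s-f_0$ of orders $0,\dots,k$ are bounded by $\delta/2$. Hence $H_s\in\mathcal H$. Applying many periods of $s$ shows that
$$\rho^\star(H_s)\ge(1+K\varepsilon)^2\rho_1\ge\rho_1+3\varepsilon .$$
By (P), there are at least $c\,\varepsilon^{-\nu/k}$ such systems whose perturbations have disjoint supports. Lemma 4 completes the proof. ∎

Theorems 1 and 2 identify the optimal exponent for the gain. Replacing $y$ by $y-cu$, they do so for cones with a given center as well. The next result shows what the polynomial bound depends on.

**Theorem 3.** *Let $\delta>0$ be small. For each of the following tasks and each $N$, solving the task with probability at least $2/3$ on all of $\mathcal H$ has worst-case expected cost at least $c_N\varepsilon^{-N}$ for small $\varepsilon$.*

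*(a) Identify $f$ to within $\varepsilon$ on the histories of all inputs with $|u(t)|\le1$.*

*(b) Determine $\rho^\star$, rather than $\bar\rho$, to within $\varepsilon$, if $G$ has a peak frequency in $\pi\mathbb Q$.*

*(c) Determine $\bar\rho$ to within $\varepsilon$, if $\det\Pi\equiv0$.*

*Proof.* In each case we apply Lemma 4 and (P) with an arbitrarily large period $T$. Constants may depend on $T$.

(a) Take $f_0=g$ and $f_s=g+3\varepsilon B_s\,e$, where $e$ is a unit vector and $\eta=C\varepsilon^{1/k}$. Let $s$ range over a fixed ball of $T$-periodic signals with $1/2\le|s(t)|\le1$. For large $C$ and small $\varepsilon$, these systems belong to $\mathcal H$. We obtain $c\,\varepsilon^{-mT/k}$ alternatives.

(b) Let $s^0\ne0$ be a periodic sinusoid with $Ws^0=0$, and let $T$ be a multiple of its period. Consider $s=a(s^0+s^1)$, where $s^1$ is $T$-periodic and $|s^1(t)|\le\sqrt\varepsilon$. By (2), the quotient of $G$ on $s$ is at least $\rho_0-C\varepsilon$.

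Take $f_0=g$ and $f_s=(1+K\varepsilon B_s)g$ with $\eta=1$. For a sufficiently large constant $K$, we have $\rho^\star(H_s)\ge\rho_0+3\varepsilon$. The derivatives of $f_s-g$ are bounded by $CK\varepsilon(1+a)$, so $H_s\in\mathcal H$ for $a=c/\varepsilon$. The signals $s$ then fill a ball of radius $c\,\varepsilon^{-1/2}$, which gives $c\,\varepsilon^{-mT/2}$ alternatives.

(c) Repeat the proof of Theorem 2 with $G_1=0$. The bound $\rho^\star(H_0)\le\rho_1$ now holds without Lemma 1. Every frequency is a peak frequency, so $\dim\mathcal S\ge T$ for every $T$. ∎

Theorem 1 and part (a) compare the two approaches on the same class of systems. Inferring the property above the margin has polynomial sample cost, while identifying the system does not.

## IV. Generalizations and Extensions

Apart from elementary bounds, the smallness of $\delta$ was used twice: to bound the amplitude of worst-case inputs and to verify (11). Both can be assumed directly. The zeros that are counted then need not lie on the unit circle.

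**Theorem 4.** *Let $f\in C^k(X)$ satisfy $f(0)=0$ and have bounded derivatives of orders $1,\dots,k$. Assume that $\sum_td(u(t),y(t))\ge c\|u\|^2$, that $\rho_R^\star=\rho^\star$ for a known $R$, and that bounds $\rho_f\le\rho^\star\le\rho_{\max}$ are known.*

*Let $q$ be a bounded quadratic form of finite rank on $X$ that satisfies (2) with a square real rational $W$. Suppose that, for some $\lambda>0$ with $\beta e^\lambda<1$:*

- *$W$ has no poles in $e^{-\lambda}\le|z|\le e^\lambda$;*
- *$\det W$ has no zeros on the boundary of this annulus and $\nu$ zeros inside it;*
- *(11) holds with $\bar\rho=\rho^\star$.*

*Then the strategy, started at $\rho_{\max}$, satisfies the conclusions of Theorem 1 with $\rho^\star$ in place of $\bar\rho$. The constants depend on these data.*

*Proof.* The hypothesis $\rho_R^\star=\rho^\star$ replaces Lemma 1. The bounds (5)–(7) and Proposition 1 need only the stated bounds on $f$ and $d$. The proof of Lemma 2 uses only that the zeros lie in the open annulus. Lemma 3 and the counting argument then apply without change. ∎

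A stronger nonlinearity can thus be accommodated whenever a wider annulus satisfies (11). The exponent increases by $1/k$ for each additional zero in that annulus.

## V. Example

### A. State-Space Systems

Consider
$$\zeta(t+1)=A\zeta+Bu+F_1(\zeta,u),\qquad y=C_y\zeta+D_yu+F_2(\zeta,u),$$
with $\|A\|<\beta^k$. Any stable matrix satisfies this in suitable coordinates, for $\beta$ close to one. Let $F_1,F_2\in C^k$ vanish at the origin, and let their derivatives of orders $0,\dots,k$ be bounded by a small $\delta'$. This includes sufficiently small $\tanh$ or sine nonlinearities acting on any combination of the states.

The system belongs to $\mathcal H(G,k,C\delta')$, where $G$ is its linear part and $C$ does not depend on the number of states. To see this, differentiate the recursion $i\le k$ times in unit directions of $X$. By induction on $i$, the derivative of the state at lag $j$ is $O(\beta^{-ij})$. The series involved converge because $\|A\|+\delta'<\beta^k$. The corresponding derivative of the difference to the linear state obeys a recursion with matrix $A$ and forcing $O(\delta'\beta^{-ij})$, which gives the claim.

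### B. Equal Order, Different Cost

Consider the gain of perturbations of the two filters
$$G_a(z)=\Big(\frac{1+z^{-1}}2\Big)^{N},\qquad G_b(z)=\frac{1+z^{-N}}2 .$$
Both have order $N$ and gain one, and both have nondegenerate peaks.

For $G_a$, we find $\Pi(\omega)=1-\cos^{2N}(\omega/2)$ and $\nu=1$. For $G_b$, we find $\Pi(\omega)=\sin^2(N\omega/2)$ and $\nu=N$. For sufficiently small $\delta$, the optimal cost of determining $\bar\rho$ is therefore $\varepsilon^{-1/k+o(1)}$ near $G_a$ and $\varepsilon^{-N/k+o(1)}$ near $G_b$.

The margin in (4) is inactive on an open set of such systems. For instance, $y=Gu+c\delta\tanh(Gu)$ has small-signal gain $1+c\delta$ for either filter. For small $\delta$, this system and all sufficiently small $C^k$ perturbations of it satisfy $\rho^\star>\rho_f$. On these systems the strategy encloses the true squared gain.

## VI. Conclusion

We presented a sampling strategy with guaranteed bounds for input-output properties of smooth, slightly nonlinear systems with fading memory. Above a small margin over the linear value, its sample cost is that of optimizing a $C^k$ function of $\nu$ variables, where $\nu$ counts the peak modes of the linear part. For the gain and nondegenerate peaks this exponent is optimal, whereas identification has no polynomial sample bound.

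The analysis assumes noise-free experiments and does not bound the computation between them. The optimal rate under measurement noise, the smallest possible margin and an efficient implementation of the optimization step remain open.
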